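# Computational Soundness of General Intruder Constraints for Ideal Primitives, with and without Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** General intruder constraints describe several Dolev–Yao intruders who cannot freely share their knowledge. Real intruders in that position can use encodings that no term describes, and can signal through hash values. We prove that the constraints nevertheless decide computational security for reachability properties of a bounded session. We assume ideal hashing, encryption and signatures, registered public keys, and honest agents who bind variables by projection and decryption. The intruders may be entangled and may query the primitives in superposition. If a session with $N$ subterms has no symbolic attack, then $n$ intruders with $q$ queries each and messages of length at most $L$ succeed with probability at most
$$2\,(2N(L+1))^N(2q+1)^{6nN}\,2^{-\eta},$$
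where $\eta$ is the security parameter. For fixed $n$ this gives soundness whenever $N=o(\eta/\log\eta)$, and this range is optimal for two classical intruders. Computational insecurity of a session is NP-complete. If agents also check the lengths of fields, exponential security against classical intruders of unbounded running time is undecidable.

## 1. Introduction

The search for an attack on a bounded number of protocol sessions reduces to solving deducibility constraints [1, 2]. With one intruder, the knowledge sets in these constraints form an increasing chain. Following Mazaré [3], Avanesov, Chevalier, Rusinowitch and Turuani [4] studied *general* constraints, in which the knowledge sets are arbitrary, and proved that satisfiability is NP-complete. Their first application is a network with several compromised routers that cannot talk to each other.

Suppose that their procedure reports no attack. Is the protocol then secure against isolated machines that compute on bit strings?

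For one intruder, such questions are answered by computational soundness theorems. The usual proof parses a concrete run into terms and shows that the result is a valid symbolic run. For several intruders that statement is false, even with ideal cryptography. A string that means nothing to the parser may mean a great deal to another intruder. Moreover, honest agents carry covert channels between intruders who are symbolically isolated.

### 1.1 Contributions of the paper

First, we prove that general Dolev–Yao constraints are computationally sound for ideal primitives (Theorem 1, Section 3). The intruders may be quantum and share any entangled state. They may communicate along any prescribed partial order. Composed symmetric keys, keys chosen by an intruder, key cycles and disequality tests are all allowed.

Second, we obtain a dichotomy (Theorem 2, Section 4). A fixed session is either broken by efficient classical intruders or exponentially secure against entangled ones. Deciding whether it is broken is NP-complete.

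Third, we determine the range of soundness. For any fixed number $n\ge2$ of intruders, it holds for sessions of size $o(\eta/\log\eta)$ and fails at every positive multiple of $\eta/\log\eta$ (Theorem 3, Section 5).

Finally, we show that no decidable model characterizes exponential security against classical intruders once length checks are added (Theorem 4, Appendix A).

The results concern reachability properties. Honest agents exchange classical messages, bind variables by projection and decryption, and use registered public keys. The set constructor of [4] is not treated.

### 1.2 Related works

Computational soundness began with Abadi and Rogaway [5]. It was extended to active adversaries in [6, 7] and to random oracles in [8]. Cremers, Fontaine and Jacomme [9] give a protocol logic that is sound against a quantum adversary. These works consider one adversary. Several use standard assumptions or allow polynomially many sessions, so our theorem does not subsume them. To our knowledge, no soundness theorem was known for isolated Dolev–Yao intruders, even classical ones.

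Results about one adversary often fail for several. Composition by indifferentiability fails in multi-stage games [10]. So does the equivalence between generic groups with bit-string labels and with abstract handles [11]. Subliminal channels [12] are the main concern of collusion-free protocols [13] and of security against local adversaries [14].

We use three earlier ideas. Lemma 2 applies the measure-and-reprogram expansion [15, 16] separately to each intruder. The same expansion underlies the single-adversary lifting theorems [17, 18], and our treatment of inverse queries resembles that of [18]. The counting is an incompressibility argument in the style of [19]. From [4] we take the idea of replacing an unstructured value by a collection of subterms of the system. The new step, in §§3.3–3.4, finds these collections from the dependencies in a quantum run.

## 2. Motivating examples

### 2.1 A run that cannot be parsed

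Intruder 1 knows two nonces $a,b$ and sends a message $x$. An honest agent forwards $x$ to intruder 2, who knows $a$, and to intruder 3, who knows $b$. The goal is for intruder 2 to produce $b$ and intruder 3 to produce $a$.

As in network coding [20], the intruders can take $x$ to be the bitwise sum of $a$ and $b$. A parser sees a fresh atom, and the parsed run is invalid. A symbolic attack does exist, namely $x\mapsto\mathrm{pair}(a,b)$. To find it, one must look at what the string depends on. The example also shows that a typed model in which $x$ must be an atom is unsound.

### 2.2 A covert channel through a hash function

In the session $R_m$, intruder 1 knows a nonce $a$ and sends $x_1,\dots,x_m$. An honest agent gives $h(x_1),\dots,h(x_m)$ to intruder 2, who must produce $a$.

There is no symbolic attack, since hashes cannot be decomposed. But intruder 1 can put $b$ bits of $a$ into each $x_i$, and intruder 2 recovers them with $2^b$ hash queries. A soundness proof must therefore tolerate leakage and bound it.

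## 3. Soundness of general constraint systems

After the definitions, the proof has four steps.

1. We write the oracle as an independent base oracle plus a few patches, which carry the values used in the run.
2. We expand the run so that an intruder uses a patch only after producing the values that identify it.
3. We show that the resulting runs have small total weight if they can be decoded from short advice.
4. We show that if there is no such advice, the dependencies between values define a symbolic attack.

### 3.1 Formal introduction to the problem

#### 3.1.1 Terms and sessions

We fix countably infinite sets of variables, public constants and nonces. There is a finite set of key names $k$, each with its own nonce $\mathrm{priv}_k$. Terms are built from variables, constants and nonces with the binary symbols $\mathrm{pair},\mathrm{enc}$ and the unary symbols $h,\mathrm{aenc}_k,\mathrm{sig}_k$. Tuples are nested pairs.

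A term is *opaque* if it is not a variable, a constant or a pair. The terms $\mathrm{enc}(t,r)$ and $\mathrm{aenc}_k(t)$ are *ciphertexts* with *plaintext* $t$. The *open* subterms of a term are the term itself and those reached from it by repeatedly taking components of pairs and plaintexts of ciphertexts.

Table 1 gives the deduction rules. They are the Dolev–Yao rules of [4], with a hash function and with publicly known constants and public keys.

| Composition | Decomposition |
|---|---|
| $\to c$ for each constant $c$ | |
| $t,r\to\mathrm{pair}(t,r)$ | $\mathrm{pair}(t,r)\to t$ and $\mathrm{pair}(t,r)\to r$ |
| $t,r\to\mathrm{enc}(t,r)$ | $\mathrm{enc}(t,r),r\to t$ |
| $t\to\mathrm{aenc}_k(t)$ | $\mathrm{aenc}_k(t),\mathrm{priv}_k\to t$ |
| $t,\mathrm{priv}_k\to\mathrm{sig}_k(t)$ | |
| $t\to h(t)$ | |

*Table 1. Deduction rules.*

A ground substitution $\sigma$ satisfies a constraint $E\rhd t$ if $t\sigma$ is derivable from $E\sigma$.

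**Definition 3.1.** A *session* $\Gamma$ with $n$ intruders consists of the following data.

- Steps $1,\dots,m$. Step $j$ belongs to one intruder, who receives a term $s_j$ and must produce a term $t_j$.
- A partial order $\preceq$ on the steps, contained in $\le$, in which the steps of each intruder form a chain.
- A Boolean combination $\Phi$ of equations between terms.

We require two conditions.

- **(W1)** Every variable of $s_j$ occurs in some $t_l$ with $l<j$. Every open variable of $s_j$ is open in some $t_l$ with $l<j$.
- **(W2)** Every variable of $\Gamma$ is open in some $t_j$.

An *attack* on $\Gamma$ is a ground substitution that satisfies $\Phi$ and the constraints
$$\{s_l : l\preceq j\}\rhd t_j\qquad(1\le j\le m).$$
We write $T$ for the set consisting of all subterms of $\Gamma$ and all $\mathrm{priv}_k$, and put $N=|T|$.

The relation $l\preceq j$ means that step $l$ may pass information directly to step $j$. In the coordinated attack problem of [4], it relates the steps of the same intruder, and one last step lies above all others and must produce the secret. The formula $\Phi$ can express branching tests and violations of authentication.

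Conditions (W1) and (W2) express that honest agents obtain values by projection and decryption. They do not limit the constraint systems covered. Given any system, use one isolated intruder per constraint. Put first another isolated intruder, who receives all nonces of $T$ and must produce all variables. This preserves satisfiability, since nonces outside $T$ can be replaced by constants in a solution.

#### 3.1.2 Ideal primitives

Fix $\eta\ge1$, and let $\Omega_\ell=\{1w: w\in\{0,1\}^\ell\}$. Constants have distinct codes beginning with $00$. Pairs are encoded by an injection that can be computed and inverted efficiently. Its outputs begin with $01$, and their length depends only on the two input lengths and exceeds each of them.

A *table* $F$ consists of the following objects, chosen uniformly and independently:

- a value in $\Omega_\eta$ for each nonce;
- functions $H$ and $S_k$ from $\{0,1\}^*$ to $\Omega_\eta$;
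- injections $E_\kappa$, for each string $\kappa$, and $A_k$, which map $\{0,1\}^\ell$ into $\Omega_{\ell+\eta}$ for every $\ell$.

Thus $H$ is a random oracle and $E$ is ideal deterministic authenticated encryption [21].

Given an assignment $\beta$ of strings to variables, a term $t$ has a value $\mathrm{val}_{F,\beta}(t)$. The symbols $h,\mathrm{sig}_k,\mathrm{aenc}_k$ are interpreted by $H,S_k,A_k$, and $\mathrm{enc}$ by $(w,\kappa)\mapsto E_\kappa(w)$.

All intruders have access to the following oracle $O_F$. An undefined inverse is $\bot$.

| Query | Answer |
|---|---|
| $(\mathsf{hash},w)$ | $H(w)$ |
| $(\mathsf{enc},w,\kappa)$ | $E_\kappa(w)$ |
| $(\mathsf{dec},w,\kappa)$ | $E_\kappa^{-1}(w)$ |
| $(\mathsf{aenc}_k,w)$ | $A_k(w)$ |
| $(\mathsf{adec}_k,w,d)$ | $A_k^{-1}(w)$ if $d$ is the value of $\mathrm{priv}_k$, else $\bot$ |
| $(\mathsf{sign}_k,w,d)$ | $S_k(w)$ if $d$ is the value of $\mathrm{priv}_k$, else $\bot$ |
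| $(\mathsf{ver}_k,w,s)$ | $\mathsf{true}$ if $s=S_k(w)$, else $\bot$ |

We encode answers injectively as finitely supported bit sequences, with $\bot$ encoded as zero. The symbol $\oplus$ denotes the bitwise sum of these encodings.

#### 3.1.3 Adversaries

**Definition 3.2.** A *$(q,L)$-adversary* has finitely many quantum registers, each with a countable basis. Their initial state is a unit vector $\psi$ independent of $F$. Each step acts on a set of registers, and incomparable steps act on disjoint sets.

A step first applies a unitary that depends on its input string. It then applies a fixed sequence of unitaries and oracle gates $|w,z\rangle\mapsto|w,z\oplus O_F(w)\rangle$. Finally, it measures an output string of length at most $L$. The steps of each intruder contain at most $q$ oracle gates in total.

There is no bound on local computation. Classical intruders with shared randomness are a special case. A joint preparation phase with oracle access is a step below all others.

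The honest agents form the *environment*. We let it choose each input, or stop, by any randomized function of $F$ and the earlier outputs. The adversary *wins* if all steps are run and there is an assignment $\beta$ such that:

- step $j$ has input $\mathrm{val}_{F,\beta}(s_j)$ and output $\mathrm{val}_{F,\beta}(t_j)$, for every $j$;
- $\Phi$ holds for the values $\mathrm{val}_{F,\beta}$.

**Theorem 1.** *Suppose that a $(q,L)$-adversary wins a session $\Gamma$, in some environment, with probability greater than*
$$\varepsilon=2\,(2N(L+1))^N(2q+1)^{6nN}\,2^{-\eta}.$$
*Then $\Gamma$ has an attack of DAG-size $O(N^2)$.*

The environment may also choose the interleaving during the run. The runs that follow one given session are then covered by an environment that stops at the first deviation. So the bound is simply summed over the possible sessions.

In the rest of this section we assume $N2^{-\eta}\le1/2$, since otherwise $\varepsilon>1$.

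### 3.2 Expansion of a run

**Definition 3.3.** A *valuation* is a map $v$ on $T$ of the form $\mathrm{val}_{F,\beta}$, where all strings $\beta(x)$ have length at most $L$. Its *shape* records the lengths $|v(t)|$ and the equivalence relation $t\sim t'\iff v(t)=v(t')$.

The lengths of the variables determine all other lengths. Hence there are at most $(N(L+1))^N$ shapes.

Fix a shape, and write $[t]$ for the class of $t$. A class is a *constant*, *pair* or *opaque* class if it contains a term of that kind. The prefixes $00$, $01$ and $1$ make these cases exclusive. The remaining classes contain only variables and are called *free*. Two pairs in the same class have equivalent components.

Two opaque terms are in the same *cell* if they are the same nonce, or have the same head symbol and equivalent arguments. Each cell lies in one class, and distinct cells correspond to distinct entries of the table.

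Put $\ell(\gamma)=\eta+|v(t)|$ if $\gamma$ is a cell of ciphertexts with plaintext $t$, and $\ell(\gamma)=\eta$ for any other cell. The value of $\gamma$ lies in $\Omega_{\ell(\gamma)}$. Let
$$\Lambda=\sum_\gamma\ell(\gamma).$$

Let $B$ be a table. Write $O_B^-$ for its oracle with all answers to $\mathsf{adec}_k$ and $\mathsf{sign}_k$ queries replaced by $\bot$. Choose a representative $u$ in each cell.

Each row of Table 2 that applies to $u$ defines a *patch* $p$. For a valuation $v$ of the given shape, the patch determines a function $\delta_p$ on queries, which is zero outside the listed queries. We abbreviate $\bar t=v(t)$ and $d_k=v(\mathrm{priv}_k)$. The functions $H,E,A,S$ in the table are those of $B$.

| $u$ | Queries | Value of $\delta_p$ | Shown | Given |
|---|---|---|---|---|
| $h(t)$ | $(\mathsf{hash},\bar t)$ | $H(\bar t)\oplus\bar u$ | $t$ | $u$ |
| $\mathrm{enc}(t,r)$ | $(\mathsf{enc},\bar t,\bar r)$ | $E_{\bar r}(\bar t)\oplus\bar u$ | $t,r$ | $u$ |
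| $\mathrm{enc}(t,r)$ | $(\mathsf{dec},\bar u,\bar r)$ | $\bar t$ | $u,r$ | $t$ |
| $\mathrm{enc}(t,r)$ | $(\mathsf{dec},E_{\bar r}(\bar t),\bar r)$ | $\bar t$ | $t,r$ | none |
| $\mathrm{aenc}_k(t)$ | $(\mathsf{aenc}_k,\bar t)$ | $A_k(\bar t)\oplus\bar u$ | $t$ | $u$ |
| $\mathrm{aenc}_k(t)$ | $(\mathsf{adec}_k,\bar u,d_k)$ | $\bar t$ | $u,\mathrm{priv}_k$ | $t$ |
| $\mathrm{aenc}_k(t)$ | $(\mathsf{adec}_k,A_k(\bar t),d_k)$ | $\bar t$ | $t,\mathrm{priv}_k$ | none |
| $\mathrm{sig}_k(t)$ | $(\mathsf{sign}_k,\bar t,d_k)$ | $S_k(\bar t)\oplus\bar u$ | $t,\mathrm{priv}_k$ | $u$ |
| $\mathrm{sig}_k(t)$ | $(\mathsf{ver}_k,\bar t,\bar u)$ | $\mathsf{true}$ | $t,u$ | none |
| $\mathrm{sig}_k(t)$ | $(\mathsf{ver}_k,\bar t,S_k(\bar t))$ | $\mathsf{true}$ | $t$ | none |
| $\mathrm{priv}_k$ | all $(\mathsf{adec}_k,w,d_k)$ and $(\mathsf{sign}_k,w,d_k)$ | $A_k^{-1}(w)$ and $S_k(w)$, respectively | $\mathrm{priv}_k$ | none |

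*Table 2. Patches.*

There are at most $3N$ patches. Each has the following properties, by inspection.

- **(P1)** The function $\delta_p$ depends only on $B$ and the values of the shown and given terms.
- **(P2)** There is a partial map $g_p$ on queries, depending on $B$ but not on $v$, such that a query $w$ is listed exactly when $g_p(w)$ is the tuple of values of the shown terms.
- **(P3)** The given term, if any, follows from the shown terms by one deduction rule. Each of its variables occurs in a shown term. Each of its open variables is open in a shown term.

For example, in the fourth row $g_p(\mathsf{dec},w,\kappa)=(E_\kappa^{-1}(w),\kappa)$. In the tenth row $g_p(\mathsf{ver}_k,w,s)$ is $w$ if $s=S_k(w)$ and is undefined otherwise.

For any oracle $O$, define a vector $\varphi(v,O)$ as follows. Run the adversary from $\psi$ with oracle $O$ and inputs $v(s_j)$, replacing the measurement of step $j$ by the projection on the outcome $v(t_j)$. Put
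$$O_{B,v}=O_B^-\oplus\bigoplus_p\delta_p.$$

**Lemma 1.** *For a uniformly random table $B$,*
$$\Pr[\mathrm{win}]\le\sum_{\text{shapes}}2^{N+1-\Lambda}\;\mathbb E_B\sum_{v\text{ of that shape}}\|\varphi(v,O_{B,v})\|^2 .$$

*Proof.* Say that $F$ *agrees* with $v$ if, for each cell, the corresponding entry of $F$ is the value of that cell under $v$.

By (W2), the assignment in a winning run uses strings of length at most $L$. So every winning sequence of inputs and outputs comes from a valuation $v$ with which $F$ agrees. Given $F$, that sequence has probability at most $\|\varphi(v,O_F)\|^2$. Hence
$$\Pr[\mathrm{win}]\le\sum_v\Pr[F\text{ agrees with }v]\;\mathbb E\big[\|\varphi(v,O_F)\|^2\;\big|\;F\text{ agrees with }v\big].$$

Reveal the entries one at a time. A new entry of an injection from $\{0,1\}^\ell$ to $\Omega_{\ell+\eta}$ is uniform over at least half of $\Omega_{\ell+\eta}$. So the probability of agreement is at most $\prod_\gamma2^{1-\ell(\gamma)}\le2^{N-\Lambda}$.

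Fix $v$. Let $\mathcal G$ be the event that no ciphertext cell has its value in the image of the corresponding injection of $B$. Then $\Pr[\mathcal G]\ge1-N2^{-\eta}\ge1/2$. Let $B[v]$ be $B$ with the entries of the cells overwritten according to $v$.

Given $\mathcal G$, each injection of $B$ is uniform among those that avoid its prescribed values. Its restriction to the arguments that are not overwritten is then also uniform among such injections. Therefore $B[v]$ given $\mathcal G$ has the law of $F$ given agreement.

On $\mathcal G$ we have $O_{B[v]}=O_{B,v}$. Indeed, the last row of Table 2 enables the decryption and signing functions of $B$ under the key $d_k$. The rows whose given term is $u$ replace old forward answers by new ones. The other rows add the decryption or verification of each new value and cancel that of the old one. A new ciphertext has no old decryption, by $\mathcal G$.

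The conditional expectation above is thus at most $2\,\mathbb E_B\|\varphi(v,O_{B,v})\|^2$. ∎

An oracle gate for $O_{B,v}$ is the gate for $O_B^-$ followed by the gates
$$X_p:|w,z\rangle\mapsto|w,z\oplus\delta_p(w)\rangle,$$
in a fixed order. Let $\Pi_p$ be the projection on the listed queries of $p$. Then $X_p-I=X_p\Pi_p-\Pi_p$.

**Definition 3.4.** A *pattern* $\pi$ makes one of the following choices for each intruder and each patch $p$.

- Delete all gates $X_p$ of that intruder.
- Select one of these gates, replace it by $\Pi_p$ or by $X_p\Pi_p$, delete the earlier ones, and keep the later ones.

Let $\varphi_\pi(v,B)$ be the vector $\varphi(v,O_{B,v})$ computed with these changes.

There are at most $M=(2q+1)^{3nN}$ patterns for each shape.

**Lemma 2.** $\|\varphi(v,O_{B,v})\|^2\le M\sum_\pi\|\varphi_\pi(v,B)\|^2$.

*Proof.* Fix an intruder and a patch. Let $\xi_r$ be the vector obtained by deleting the first $r$ gates $X_p$ of that intruder. In $\xi_{r-1}-\xi_r$, the $r$-th gate is replaced by $X_p\Pi_p-\Pi_p$. By telescoping, $\xi_0$ is a signed sum over the choices of Definition 3.4.

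The vector is linear in each gate, so we can repeat this for every intruder and patch. We get $\varphi(v,O_{B,v})=\sum_\pi\pm\varphi_\pi(v,B)$. Now apply the Cauchy–Schwarz inequality. ∎

### 3.3 Bounds on compressible patterns

Fix a shape and a pattern. We mark the modified circuit with *events*, each of which *carries* some terms of $T$.

- Step $j$ begins with an *input event* carrying $s_j$. Its last projection is an *output event* carrying $t_j$.
- Each projection $\Pi_p$ is an output event carrying the shown terms of $p$. It is immediately followed by an input event carrying the shown and given terms.
- After all steps there is a final input event, carrying all of $T$.

We use two orders. "Earlier" and $<$ refer to the order of execution. An event or operation *precedes* another if it is earlier in the same step, or belongs to a strictly smaller step for $\preceq$. Everything else precedes the final event.

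Fix $B$. The following facts hold.

- **(E1)** Two operations commute if neither precedes the other.
- **(E2)** Each unitary depends on $v$ only through the values carried by the input events that precede it.
- **(E3)** Each output event is one projection of a projective measurement that does not depend on $v$. The corresponding outcome is the tuple of values it carries.
- **(E4)** Let $t$ be carried by an input event. Each variable of $t$ occurs in a term carried by an earlier output event. Each open variable of $t$ is open in such a term.

Fact (E1) holds because the registers are disjoint. Fact (E2) follows from (P1), since the steps of an intruder form a chain. Fact (E3) follows from (P2). Fact (E4) follows from (W1), (W2) and (P3).

We also say that an event carries the classes of the terms it carries.

**Definition 3.5.** The *closure* $\mathrm{Cl}(Y)$ of a set $Y$ of classes is the least superset of $Y$ that satisfies two rules.

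- **(C1)** It contains all constant classes. It contains a pair class if and only if it contains the classes of both components.
- **(C2)** If it contains all classes carried by the input events preceding an output event $e$, then it contains the classes carried by $e$.

We call $Y$ *generating* if $\mathrm{Cl}(Y)$ contains every class. The pattern is *compressible* if there is a generating set on which the valuations of the shape have at most $2^{\Lambda-\eta}$ different restrictions.

These notions do not depend on $B$.

**Lemma 3.** *If $\pi$ is compressible, then $\sum_v\|\varphi_\pi(v,B)\|^2\le2^{\Lambda-\eta}$ for every $B$, where $v$ ranges over the valuations of the shape.*

*Proof.* Let $Y$ be generating. It suffices to show that the sum is at most $1$ over the valuations with a fixed restriction to $Y$.

We list the output events one at a time. At each stage, let $D$ be the closure under (C1) of $Y$ and the classes carried by the listed events. Call an output event *enabled* if $D$ contains all classes carried by the input events preceding it.

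If an output event is enabled, so are the output events preceding it. Thus, while some unlisted output event is enabled, we can list an enabled one whose preceding output events are all listed. When the process stops, $D$ satisfies (C1) and (C2), so it contains every class. All output events are then enabled, and hence listed.

Let the list be $e_1,\dots,e_r$, and let $o_i$ be the tuple of values carried by $e_i$. By construction, $o_1,\dots,o_{i-1}$ determine the values carried by the input events preceding $e_i$. Also, $o_1,\dots,o_r$ determine $v$.

Reorder the circuit as follows. For $i=1,\dots,r$, apply the unitaries preceding $e_i$ that have not yet been applied, in their original order, and then the projection of $e_i$. Apply the remaining unitaries last. This order respects precedence, so by (E1) it gives the same vector. By (E2) and (E3),
$$\|\varphi_\pi(v,B)\|=\|P_r(o_r)\,U_r\cdots P_1(o_1)\,U_1\psi\|.$$
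Here $U_i$ is a unitary determined by $o_1,\dots,o_{i-1}$, and the projections $P_i(o)$ are mutually orthogonal as $o$ varies.

Sum the squared norms over $o_r$, then over $o_{r-1}$, and so on. At each stage use $\sum_o\|P_i(o)\xi\|^2\le\|\xi\|^2$. The total is at most $\|\psi\|^2=1$. ∎

This proof makes no assumption on $\psi$, which is why entanglement is harmless.

### 3.4 Existence of symbolic attacks

We now assume that the fixed pattern is not compressible. We first exclude collisions, forged values and cyclic equations.

The *parts* of an event form the least subset of $T$ that contains the terms it carries and is closed under:

- taking the components of a pair;
- taking the plaintext of a ciphertext;
- passing from a variable to an equivalent pair.

By (E4), we have the following fact.

> $(*)$ A part of an input event is either a part of an earlier output event, or a non-variable open subterm of a term that the event carries.

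The *birth* $b(X)$ of a class $X$ is the earliest event with a part in $X$. It exists because of the final event.

Suppose that an opaque class is born at an input event. By $(*)$, the parts of that event in the class are opaque terms. Choose one, and call its cell *fresh*. All cells not chosen in this way are *predicted*.

The *advice* of a fresh cell is its class. The advice of a predicted ciphertext cell is the class of its plaintext. Other predicted cells have no advice. Let $Y_e$ be the set of advice classes of the cells whose own class is born no later than $e$.

**Lemma 4.** *The class of every part of an event $e$ lies in $\mathrm{Cl}(Y_e)$.*

*Proof.* We use induction along the order of execution. The sets $Y_e$ increase along this order.

Let $e$ be an output event. The classes it carries lie in $\mathrm{Cl}(Y_e)$, by (C2) and the induction hypothesis. Membership passes to components of pairs by (C1), and trivially to equivalent terms.

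It remains to pass from a ciphertext part $u$ to its plaintext. If the cell of $u$ is predicted, the class of the plaintext is in $Y_e$. If the cell is fresh, it contains a part $u'$ of the input event $b([u])$, which is earlier than $e$. The plaintext of $u'$ is a part of that event and is equivalent to the plaintext of $u$. So the induction hypothesis applies.

Now let $e$ be an input event. By $(*)$, it suffices to treat the non-variable open subterms of its terms, which we do by structural induction. Constants and pairs are covered by (C1). If the class of an opaque subterm is born before $e$, the induction hypothesis on events applies. If it is born at $e$, it contains a fresh cell and so belongs to $Y_e$. ∎

**Corollary 1.** *Every opaque class contains exactly one cell and is born at an input event. The set of opaque classes is generating. Every class $Z$ satisfies*
$$Z\in\mathrm{Cl}\big(\{X\text{ opaque}: b(X)\le b(Z)\}\big).\tag{1}$$

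*Proof.* By Lemma 4 for the final event, the set of all advice classes is generating. The advice of a fresh cell $\gamma$ has at most $2^{\ell(\gamma)}$ possible values. A predicted cell contributes a factor of at most $2^{\ell(\gamma)-\eta}$.

Since the pattern is not compressible, no cell is predicted. This gives the first two claims. It also shows that $Y_e$ is the set of opaque classes born no later than $e$, so Lemma 4 gives (1). ∎

All non-variable terms in a class now have the same head symbol and equivalent arguments. Define a directed graph on the classes, with an edge from each non-free class to the class of each of these arguments.

**Lemma 5.** *This graph is acyclic. If a free class $Z$ is reachable from an opaque class $X$, then $b(Z)<b(X)$.*

*Proof.* We prove the following by induction on events $e$. No infinite path starts at a class carried by $e$. Every free class reachable from such a class is born no later than $e$, and strictly earlier if $e$ is an input event.

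Note that the class of any part of $e$ is reachable from a class carried by $e$.

Let $e$ be an input event carrying $t$. A path from $[t]$ follows the syntax of $t$ until it ends or reaches the class of a variable of $t$. By (E4), that class is reachable from a class carried by an earlier event. The induction hypothesis applies.

Let $e$ be an output event carrying $t$. Follow a path from $[t]$ through pair classes. Lengths decrease along it, so this stage is finite. Every class met contains a part of $e$, and is therefore born no later than $e$. The path stops at a constant or free class, or it reaches an opaque class $X$. In the last case $b(X)$ is an input event, so $b(X)<e$. We apply the induction hypothesis to $b(X)$.

The statement for the final event gives acyclicity. The statement for the input event $b(X)$ gives the second claim. ∎

We can now say what a string depends on.

**Definition 3.6.** For an opaque class $X$, let $C_X$ be the closure of the set of all other opaque classes. The *support* of a class $Z$ is
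$$\mathrm{supp}(Z)=\{X\text{ opaque}: Z\notin C_X\}.$$

**Lemma 6.**

1. *A constant class has empty support. An opaque class $X$ has support $\{X\}$. The support of a pair class is the union of the supports of its components.*
2. *If $X\in\mathrm{supp}(Z)$, then $b(X)\le b(Z)$.*
3. *If an output event $e$ carries $Z$ and $X\in\mathrm{supp}(Z)$, then $X$ is in the support of a class carried by an input event preceding $e$.*

*Proof.* Suppose that $X\in C_X$. Then the opaque classes other than $X$ are generating, by Corollary 1. They have at most $2^{\Lambda-\eta}$ joint values, so the pattern is compressible. This contradiction shows that $\mathrm{supp}(X)=\{X\}$. The rest of statement 1 is rule (C1) for the sets $C_X$.

If $b(X)>b(Z)$, then (1) gives $Z\in C_X$. This proves statement 2. Statement 3 is the contrapositive of rule (C2) for $C_X$. ∎

**Proposition 1.** *If a shape satisfies $\Phi$ and has a pattern that is not compressible, then $\Gamma$ has an attack of DAG-size $O(N^2)$.*

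*Proof.* We associate a ground term $\widehat Z$ with each class $Z$. If $Z$ contains a non-variable term $f(u_1,\dots,u_r)$, where $r\ge0$, put
$$\widehat Z=f\big(\widehat{[u_1]},\dots,\widehat{[u_r]}\big).$$
Choose distinct constants $c_Z\notin T$ for the free classes. If $Z$ is free with support $\{X_1,\dots,X_r\}$, put
$$\widehat Z=\mathrm{pair}\big(c_Z,\,(\widehat{X_1},\dots,\widehat{X_r},c_Z)\big).$$

This definition is well founded. The first clause follows an acyclic graph. If the second clause for $Z$ leads through $X_i$ to a free class $Z'$, then $b(Z')<b(X_i)\le b(Z)$ by Lemmas 5 and 6.

Define $x\sigma=\widehat{[x]}$. Then $t\sigma=\widehat{[t]}$ for every $t\in T$, and $\sigma$ has DAG-size $O(N^2)$.

*The formula $\Phi$ holds.* We show that $\widehat Z=\widehat{Z'}$ implies $Z=Z'$. No class is mapped to one of the new constants. So if one of the two classes is free, its constant identifies it. If neither is free, they have the same head symbol, and their argument classes agree by induction on the size of the term. They then have the same value, so they are equal. Hence $\sigma$ satisfies exactly the equations between terms of $T$ that the shape satisfies.

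*The constraints hold.* For every class $Z$, the term $\widehat Z$ and the set $\{\widehat X:X\in\mathrm{supp}(Z)\}$ are derivable from each other. For a free class this holds by construction. For other classes it follows from Lemma 6(1), by induction on length.

By Lemma 6(3), the $\sigma$-instance of a term carried by an output event is therefore derivable from the instances carried by the preceding input events.

We now show by induction on events that every instance carried in step $j$ is derivable from $\{s_l\sigma:l\preceq j\}$. This is immediate for the first event of the step. For an output event it follows from the previous paragraph, since all preceding events belong to steps $l\preceq j$. For the input event of a patch, it follows from the output event just before it and (P3). In particular, $t_j\sigma$ is derivable. ∎

*Proof of Theorem 1.* Winning runs come from valuations that satisfy $\Phi$, so the sum in Lemma 1 can be restricted to shapes that satisfy $\Phi$. If one of these shapes has a pattern that is not compressible, Proposition 1 gives the attack. Otherwise, Lemmas 1, 2 and 3 give
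$$\Pr[\mathrm{win}]\le\sum_{\text{shapes}}2^{N+1-\Lambda}\,M^2\,2^{\Lambda-\eta}\le(N(L+1))^N\,2^{N+1}M^2\,2^{-\eta}=\varepsilon,$$
contrary to the hypothesis. ∎

## 4. Complexity analysis

The converse of Theorem 1 is the easy direction.

**Proposition 2.** *Let $\sigma$ be an attack on a fixed session. Consider the environment that supplies the values of the terms $s_j\sigma$, as honest agents do in this run. In it, a deterministic classical adversary with $O(1)$ queries and running time polynomial in $\eta$ wins with probability $1-O(2^{-\eta})$.*

*Proof.* Each step forwards its input to the steps above it. Step $j$ follows a derivation of $t_j\sigma$. Every rule of Table 1 is implemented without error by an encoding operation or by one query.

It remains to check $\Phi$. Evaluate the finitely many subterms of $T\sigma$ from the bottom up. As long as distinct terms have distinct values, a new pair or constant has a new value. A new opaque term uses a new table entry, which equals a given string with probability at most $2^{1-\eta}$. So evaluation is injective with probability $1-O(2^{-\eta})$, and then $\Phi$ holds. ∎

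Call a session *exponentially secure* if there is $c>0$ such that, for all large $\eta$, every adversary with $q,L\le2^{c\eta}$ wins with probability at most $2^{-c\eta}$ in every environment.

**Theorem 2.** *With the ideal primitives of §3.1.2, exactly one of the following holds for each session.*

1. *It has an attack, and efficient classical intruders win with probability $1-O(2^{-\eta})$.*
2. *It has no attack, and it is exponentially secure against entangled quantum intruders.*

*Deciding whether the first case holds is NP-complete.*

*Proof.* The dichotomy follows from Proposition 2 and Theorem 1, taking $c<1/(6nN+N+1)$.

The same two results, applied with large $\eta$, show that a session with an attack has one of DAG-size $O(N^2)$. We can guess this attack and check it, since ground derivability is decided in polynomial time by saturation over subterms [2, 4].

For hardness we reduce 3-SAT, in the spirit of [2]. Use one step, two constants for the truth values, and a nonce $a_C$ for each clause $C$. The intruder receives $\mathrm{enc}((b_1,b_2,b_3),a_C)$ for every clause $C$ and every triple of truth values that satisfies it. The intruder must produce $\mathrm{enc}((x,y,z),a_C)$ for every clause $C$, where $x,y,z$ are its variables. No $a_C$ is derivable, so these ciphertexts must be among those received. Thus attacks are exactly satisfying assignments. ∎

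## 5. Soundness for sessions of growing size

The exponent in Theorem 1 grows linearly with $N$. We show that this is necessary.

The session $R_m$ of §2.2 has two incomparable steps, with
$$s_1=a,\qquad t_1=(x_1,\dots,x_m),\qquad s_2=(h(x_1),\dots,h(x_m)),\qquad t_2=a.$$
It has no key names, and $N=4m-1$. It has no attack, because the terms composed from constants and the hashes $h(x_i\sigma)$ form a set closed under deduction that does not contain $a$.

**Proposition 3.** *For $b\ge1$, classical intruders with $2^b$ queries win $R_m$ against the honest agent with probability at least*
$$(1-m2^{b-\eta})\min(1,2^{mb-\eta}).$$

*Proof.* Intruder 1 sends the first $mb$ random bits of $a$, padded with zeros if necessary, as $m$ blocks of $b$ bits. Intruder 2 hashes all strings of $b$ bits. With probability at least $1-m2^{b-\eta}$, each received hash has a unique preimage among them. Intruder 2 then knows the blocks and guesses the remaining bits of $a$. ∎

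When $mb\le\eta$, this bound is $(1-mq2^{-\eta})\,q^{(N+1)/4}\,2^{-\eta}$, where $q=2^b$.

**Theorem 3.** *Fix $n\ge2$, and use the ideal primitives of §3.1.2.*

1. *Let $\Gamma_\eta$ be sessions with $n$ intruders, no attack and $N=o(\eta/\log\eta)$. Every quantum adversary with $q,L$ polynomial in $\eta$ wins with probability at most $2^{-\eta+o(\eta)}$.*
2. *For every $\delta>0$ and all large $\eta$, there are sessions with two intruders, no attack and $N\le\delta\eta/\log\eta$ that classical polynomial-time intruders win with probability $1-2^{-\eta+o(\eta)}$.*

*Proof.* In statement 1, the bound of Theorem 1 is $2^{O(N\log\eta)-\eta}$.

For statement 2, take $R_m$ with $m=\lfloor\delta\eta/(4\log\eta)\rfloor$, and let $b=\lceil\eta/m\rceil$. Then $2^b$ is polynomial in $\eta$ and $mb\ge\eta$. Apply Proposition 3. ∎

## 6. Conclusions

For ideal primitives and a fixed session, general intruder constraints characterize computational security exactly. Encodings, covert channels, superposition queries and entanglement create no attack that the constraints miss. For a fixed number of intruders, soundness persists up to the size at which a hash function alone can leak a whole secret.

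We do not know whether the factor $n$ in the exponent is needed. It also remains open to treat the set constructor of [4], and to replace the ideal primitives by concrete assumptions.

## Appendix A. General constraints with length checks

A *sized session* assigns an integer $\rho(x)\ge0$ to each variable. Winning additionally requires $|\beta(x)|=\rho(x)\eta$. Theorem 1 still applies, since winning has become harder. However, a symbolic attack may no longer fit into the fields.

A function $f$ on the subsets of $\{1,\dots,r\}$ is *entropic* if there are finite random variables $\xi_1,\dots,\xi_r$ such that each $f(A)$ is the joint entropy $\mathrm{Ent}(\xi_A)$. It is *almost entropic* if it is a limit of entropic functions.

We use two known results. The almost entropic functions form a convex cone [22]. It is undecidable whether an integer-valued function is almost entropic (Yashfe [23, Theorem 1]). The reduction below adapts the correspondence between entropy functions and network codes of Chan and Grant [24].

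**Theorem 4.** *It is undecidable whether a sized session is exponentially secure against classical adversaries of unbounded running time. This holds for sessions built from variables, nonces and pairs, with the number of intruders part of the input.*

*Proof.* Let $f$ be integer-valued, and put $d=f(\{1,\dots,r\})$. We may assume that $f(\emptyset)=0$, that $0\le f\le d$ and that $d\ge1$, since the other cases are trivial.

Let $s$ be a tuple of $d$ nonces. Use variables $x_i$ of size $f(\{i\})$. For each nonempty $A$, use variables $y_A$ of size $f(A)$ and $z_A$ of size $d-f(A)$. Write $x_A=(x_i)_{i\in A}$. The session has no key names and has the following pairwise incomparable steps.

- The first step receives $s$ and produces all variables.
- For each nonempty $A$, one step receives $y_A$ and produces $x_A$.
- For each nonempty $A$, one step receives $(x_A,z_A)$ and produces $s$.

We claim that this session fails to be exponentially secure exactly when $f$ is almost entropic.

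Suppose that it is not exponentially secure, and let $\epsilon>0$. For some $\eta$, a classical adversary wins with probability more than $2^{-\epsilon\eta}$. Its coins and its oracle are independent of $s$. We can fix them so that winning is possible on a set $W$ of at least $2^{(d-\epsilon)\eta}$ values of $s$.

Take $s$ uniform in $W$, and let the variables be those produced by the first step. On $W$, the value of $y_A$ determines $x_A$, and $(x_A,z_A)$ determines $s$. Hence
$$(f(A)-\epsilon)\eta\le\mathrm{Ent}(x_A)\le f(A)\eta .$$
Divide by $\eta$ and let $\epsilon$ tend to zero. Since the almost entropic functions form a closed cone, $f$ is almost entropic.

Conversely, suppose that $f$ is almost entropic, and let $\epsilon>0$. Choose random variables whose joint entropies are within $\epsilon$ of $f$. For large $\eta$, the standard estimates for jointly typical sequences of length $\eta$, with tolerance $\epsilon/2$, give a set $\Sigma$ of $r$-tuples such that:

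- $|\Sigma|\ge2^{(d-2\epsilon)\eta}$;
- its projection on each $A$ has at most $2^{(f(A)+2\epsilon)\eta}$ elements;
- each fibre of that projection has at most $2^{(d-f(A)+3\epsilon)\eta}$ elements.

For each nonempty $A$ in turn, keep only the $2^{f(A)\eta}$ largest fibres, and cut each down to at most $2^{(d-f(A))\eta}$ elements. Each round loses a factor of at most $2^{5\epsilon\eta}$. The remaining set $\Sigma'$ has at most $2^{d\eta}$ elements, so we can identify it with a set of values of $s$.

When $s\in\Sigma'$, the first step outputs as $x_i$ the index of its $i$-th coordinate in the projection of $\Sigma'$ on $\{i\}$. It outputs as $y_A$ the index of its projection on $A$, and as $z_A$ its index within the corresponding fibre. These indices fit into their fields, and all other steps can decode them.

The adversary thus wins with probability at least $2^{-(2+5\cdot2^r)\epsilon\eta}$, using no queries and messages of polynomial length. Since $\epsilon$ is arbitrary, the session is not exponentially secure. ∎
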